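# Principal-Aligned Prediction Markets with Square-Root Expected Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction market can reward its participants for sabotage. Shi, Conitzer and Guo showed that removing this incentive, while guaranteeing a fixed incentive to each of $n$ agents, takes $\Theta(n)$ subsidy in the worst case. We study the *expected* subsidy needed to remove it while keeping every signal at least as valuable to its holder as it is in a given market scoring rule. Agents are Bayesian and report once each, their signals may be arbitrarily correlated, and the principal knows only the prior.

For two outcomes and any bounded-loss market scoring rule with a strictly convex, differentiable cost function, we find the cheapest such mechanism and the order of its subsidy. The subsidy is always $\Omega(\sqrt n)$ and $o(n)$, and every exponent in $[1/2,1)$ occurs. For the quadratic and logarithmic rules it is $\Theta(\sqrt n)$, and we identify the leading constant. With more outcomes and undesirable actions confined to a strict cone, bounded rules still need only $O(\sqrt n)$. In contrast, the three-outcome logarithmic rule can need infinite subsidy for just two agents.

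## 1.1 Introduction

A company that runs a prediction market on a product launch pays its employees to find out whether the launch will succeed. It may also be paying them to make the launch fail, because an employee who has bet on failure gains by causing it. Shi, Conitzer and Guo [12, 13] call a mechanism *principal-aligned* if no agent can gain by lowering the principal's expected utility. They prove an overpayment theorem: aligned mechanisms need subsidy linear in the number of agents, whereas a market scoring rule needs only a constant.

That theorem requires a fixed incentive for every agent, even when earlier reports have settled the question. It also charges the principal for the worst combination of reports and true probability. A risk-neutral principal may care about something different. She has a market whose rewards for research she is happy with, and she wants to preserve those rewards at low expected cost.

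We therefore ask: what is the least expected subsidy of an aligned mechanism in which every signal is worth at least as much as in a given market scoring rule? For the usual rules on two outcomes, the answer is $\Theta(\sqrt n)$. This does not contradict the overpayment theorem, since we change both the incentive guarantee and the accounting. We show that either change alone leaves a linear lower bound.

The square root has a simple source. Suppose an agent can run a test that occasionally reveals certain failure and otherwise brings slightly good news. An aligned rule cannot pay her extra for the bad news, so it must pay for slightly good news, in proportion to its size. But then an agent whose belief merely moves by $\pm\delta$ collects order $\delta$, where the original market paid order $\delta^2$. A price can make about $n$ moves of size $1/\sqrt n$, so these payments add up to order $\sqrt n$.

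Section 1.3 finds the cheapest rule for one agent and two outcomes. Section 1.4 treats $n$ agents, determining the order of the optimal subsidy and, in the square-root case, its leading constant. Section 1.5 turns to uncertain utilities and restricted actions. The appendix shows that a square-root lower bound persists with conditionally i.i.d. signals, and when the principal may offer menus of rules.

## 1.2 Review of Related Works

Our starting point is Shi's thesis [12] and its conference version [13], which build on proper scoring rules [3, 11] and market scoring rules [4]. Ottaviani and Sørensen [9] and Chakraborty and Das [1] analyze outcome manipulation in market equilibrium. Oesterheld and Conitzer [8] characterize a related class of rules for a single expert who recommends a decision. We know of no published sublinear subsidy bound for aligned mechanisms.

Measuring a scoring rule by the value it gives to a signal is standard [6, 10]. Whitmeyer and Zhang [16] study experts who may walk away after seeing their signals, as ours may. Whitmeyer [15] shows that one decision problem values all signals more than another *at every prior* exactly when the difference of their value functions is convex. We make this comparison only at the current price, and Proposition 1 shows that the distinction matters. Option-shaped rewards like ours are familiar from contracting under monotonicity and limited liability [5].

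Mertens and Zamir [7] determined the maximal expected variation of a bounded martingale, and De Meyer [2] gave a probabilistic proof. Our subsidy is a version of this quantity with a state-dependent, possibly unbounded weight. The proof of Theorem 3 adapts the Mertens–Zamir method of comparing the recursion with the solution of a differential equation.

## 1.3 Principal-Aligned Rules That Preserve the Value of Information

### 1.3.1 Review of Proper Scoring Rules

Let $\mathbb P$ be the closed simplex of distributions on $m$ outcomes, with vertices $O_1,\dots,O_m$. As in [12], we describe a proper scoring rule by its *cost function*, a continuous convex $H:\mathbb P\to\mathbb R$. The number $H(x)$ is the expected payment to a truthful agent with belief $x$. Every such function comes from a proper scoring rule, if we allow a score of $-\infty$ on an outcome reported to be impossible [3]. Agents are risk-neutral. We write $z_+=\max(z,0)$ and $z_-=\max(-z,0)$.

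**Definition 1** ([12]). *A cost function $H$ is* feasible *if $H\ge0$, so that participation is voluntary at every belief. It is* aligned *with the principal's utility vector $u$ if $H(x')\le H(x)$ whenever $u\cdot x'<u\cdot x$.*

**Definition 2.** *A* signal at $p$ *is a finitely-valued random posterior $X\in\mathbb P$ with mean $p$. Its* value *under $H$ is*
$$\mathrm{val}_H(X)=\mathbb E H(X)-H(p).$$
*We say $H$* matches $G$ at $p$ *if $\mathrm{val}_H(X)\ge \mathrm{val}_G(X)$ for every signal $X$ at $p$.*

In the market scoring rule with cost function $G$ and current price $p$, an agent with signal $X$ expects to earn $\mathrm{val}_G(X)$. Matching therefore means that an agent who would rather pay for her signal than stay uninformed in that market has the same preference under $H$, whatever the signal and its cost.

### 1.3.2 The Cheapest Aligned Rule

In this section and Section 1.4 there are two outcomes, unless stated otherwise. We identify a belief with the probability $x\in[0,1]$ of *success*, the outcome the principal prefers. Then $H$ is aligned exactly when it is non-decreasing.

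**Definition 3.** *A* benchmark *is a strictly convex function $G$ that is continuous on $[0,1]$ and differentiable on $(0,1)$. For $0<p<1$, put*
$$D(x,p)=G(x)-G(p)-G'(p)(x-p),\qquad \varphi(p)=D(0,p),\qquad s(p)=\varphi(p)/p .$$

Thus $\varphi(p)$ is what the market pays, at price $p$, for discovering certain failure. The quadratic rule $G(x)=x^2$ has $\varphi(p)=p^2$. The logarithmic rule $G(x)=x\ln x+(1-x)\ln(1-x)$ has $\varphi(p)=-\ln(1-p)$.

The function $\varphi$ is positive and continuous. We use three further properties.

- It is increasing, since $\varphi(q)-\varphi(p)=D(p,q)+p\,(G'(q)-G'(p))$.
- It tends to $0$ as $p\to0$, since $\varphi(p)\le G(0)-2G(p)+G(2p)$.
- It is integrable on $(0,1)$, since $G'$ is.

For $p>0$, let $\ell_p$ be the line through $(0,G(0))$ and $(p,G(p))$. Define
$$H_p=(G-\ell_p)_+,\qquad H_0\equiv0 .$$

**Theorem 1.** *Let $G$ be a benchmark and $p\in[0,1]$. Then $H_p$ is feasible, is aligned, vanishes on $[0,p]$, and matches $G$ at $p$. Conversely, if $H$ is aligned and matches $G$ at $p$, then*
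$$H(x)-H(p)\ge H_p(x)\qquad\text{for all }x\ge p .$$
*If $H$ is also feasible, then $H\ge H_p$ everywhere.*

*Proof.* The case $p=0$ is trivial, so let $p>0$. The convex function $G-\ell_p$ vanishes at $0$ and at $p$. It is therefore non-positive on $[0,p]$ and non-negative on $[p,1]$. So $H_p$ is convex, non-negative and zero on $[0,p]$, which makes it non-decreasing. For any signal $X$ at $p$,
$$\mathrm{val}_{H_p}(X)=\mathbb E H_p(X)\ge \mathbb E\,(G-\ell_p)(X)=\mathrm{val}_G(X).$$

For the converse, fix $x>p$. Let $X$ equal $x$ with probability $p/x$ and $0$ otherwise. Since $H(0)\le H(p)$,
$$\frac px H_p(x)=\mathrm{val}_G(X)\le \mathrm{val}_H(X)\le\frac px\bigl(H(x)-H(p)\bigr).$$
The last claim follows because $H\ge0$ and $H_p$ vanishes on $[0,p]$. $\square$

For $0<p<1$ and $x\ge p$ we have
$$H_p(x)=D(x,p)+s(p)(x-p). \tag{1}$$
So the rule is easy to run. An agent who raises the price receives her usual market payment, and also buys $s(p)$ unit bets on success at the old price. An agent who lowers the price neither pays nor receives anything.

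## 1.4 Principal-Aligned Prediction Mechanisms

### 1.4.1 Sequential Mechanisms and Expected Subsidy

Fix a prior $p_0$ of full support.

**Definition 4.** *In a* sequential mechanism*, agents $1,\dots,n$ report publicly, once each and in order. Agent $j$ is paid by a proper scoring rule determined by the earlier reports $r_1,\dots,r_{j-1}$. The mechanism is* admissible for $G$ *if, for every $j$ and all earlier reports, this rule is feasible, is aligned, and matches $G$ at $r_{j-1}$. Here $r_0=p_0$.*

An *information structure* is a joint distribution of the outcome and $n$ finitely-valued private observations, under which the outcome has distribution $p_0$. The agents know it and the principal does not. Under truthful play, agent $j$ reports her posterior $p_j$ given her observation and the earlier reports. As in [12], we do not model effort that improves the outcome, so payments are evaluated under the given information structure.

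**Definition 5.** *The* expected subsidy *of a mechanism is the supremum, over information structures, of its expected total payment under truthful play. We write $\mathrm{Sub}_n(G)$ for the infimum of the expected subsidy over mechanisms admissible for $G$.*

By the tower property, the distribution of the outcome given $p_1,\dots,p_j$ is $p_j$. Hence $(p_j)$ is a martingale. Conversely, every finitely-valued martingale in $\mathbb P$ starting at $p_0$ arises in this way: let agent $j$ observe its $j$-th value, and draw the outcome according to its last value. All martingales below are of this kind, and we write $\Delta_j=p_j-p_{j-1}$.

For a weight $f\ge0$ on $(0,1)$, set to $0$ at the endpoints, define
$$R_n(f)=\sup_{(p_j)}\ \mathbb E\sum_{j=1}^n f(p_{j-1})\,|\Delta_j| .$$
Put $w=s/2$. Let $L=p_0G(1)+(1-p_0)G(0)-G(p_0)$, which is the expected subsidy of the unaligned market.

**Lemma 1.** *Let $G$ be a benchmark. The mechanism that offers agent $j$ the rule $H_{r_{j-1}}$ is admissible. It has the least expected payment of any admissible mechanism under every information structure, and*
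$$R_n(w)\le \mathrm{Sub}_n(G)\le R_n(w)+L .$$

*Proof.* Truthful reports do not depend on the mechanism, so the first two claims follow from Theorem 1. At price $0$ or $1$, the price stays fixed and this mechanism pays nothing. At any other price $p$, (1) gives
$$s(p)(x-p)_+\le H_p(x)\le s(p)(x-p)_++D(x,p).$$
Given the past, $(\Delta_j)_+$ has half the expectation of $|\Delta_j|$. The expectations of the terms $D(p_j,p_{j-1})$ sum to $\mathbb EG(p_n)-G(p_0)\le L$. $\square$

**Remark 1.** The rule $H_p$ is only weakly proper. Adding $\eta2^{-j}x^2$ to agent $j$'s cost function makes it strictly proper and strictly aligned. This preserves admissibility and costs at most $\eta$ in total, for any $\eta>0$.

### 1.4.2 Minimum Expected Subsidy

Partition $(0,1)$ into the intervals
$$I_k=(2^{-k-1},2^{-k}],\qquad J_k=(1-2^{-k},1-2^{-k-1}],\qquad k\ge1 .$$
For $I\in\{I_k,J_k\}$ put $a_I=2^{-k}\sup_I s$. Write $\varphi_k=\varphi(2^{-k})$. Since $\varphi$ is increasing,
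$$a_{I_k}\le2\varphi_k,\qquad a_{J_k}\le 2^{1-k}\varphi(1-2^{-k-1})\le 8\int_{J_{k+1}}\varphi . \tag{2}$$
In particular $\sum_k a_{J_k}<\infty$, and so $\sum_k a_{J_k}^2<\infty$.

**Lemma 2.** *Fix a martingale and one of these intervals $I$. Let $N_I$ be the expected number of $j\le n$ with $p_{j-1}\in I$. Then*
$$\mathbb E\sum_{j}\mathbf 1_I(p_{j-1})\,w(p_{j-1})|\Delta_j|\le a_I\min\bigl(N_I,\sqrt{N_I}\bigr).$$
*Consequently, if $U$ is a union of these intervals, then $R_n(w\mathbf 1_U)\le\bigl(n\sum_{I\subseteq U}a_I^2\bigr)^{1/2}$.*

*Proof.* Let $I=I_k$ and $h=2^{-k}$. Given the past, $|\Delta_j|$ has twice the expectation of $(\Delta_j)_-$. So it suffices to show that
$$Z:=\mathbb E\sum_j\mathbf 1_I(p_{j-1})(\Delta_j)_-\le h\min\bigl(N_I,\sqrt{N_I}\bigr).$$
When $p_{j-1}\in I$ we have $(\Delta_j)_-\le h$, so $Z\le hN_I$.

Now let $\psi(x)=((h-x)_+)^2$. By convexity, the quantity
$$\psi(p_j)-\psi(p_{j-1})-\psi'(p_{j-1})\Delta_j$$
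is non-negative. It equals $\Delta_j^2$ when $p_j\le p_{j-1}\le h$. Its expectations sum to $\mathbb E\psi(p_n)-\psi(p_0)\le h^2$. Hence
$$\mathbb E\sum_j\mathbf 1_I(p_{j-1})\bigl((\Delta_j)_-\bigr)^2\le h^2,$$
and Cauchy–Schwarz gives $Z\le h\sqrt{N_I}$.

For $I=J_k$, apply the same argument to $1-p_j$. The last claim follows from Cauchy–Schwarz and $\sum_IN_I\le n$. $\square$

The next theorem shows that the order of the subsidy depends only on what the benchmark pays for confirming a failure that is already nearly certain.

**Theorem 2.** *For two outcomes and any benchmark $G$,*
$$\mathrm{Sub}_n(G)=\Theta\Bigl(\sqrt{n\,\Phi_n}\Bigr),\qquad\text{where }\ \Phi_n=\sum_{k=1}^n\varphi(2^{-k})^2 .$$
*The implied constants depend only on $G$ and $p_0$.*

*Proof.* Since $\Phi_n\ge\varphi_1^2>0$, Lemma 1 lets us work with $R_n(w)$.

*Upper bound.* We use Lemma 2 and (2). The intervals $J_k$ together contribute $O(\sqrt n)$. The intervals $I_k$ with $k\le n$ contribute at most $2\sqrt{n\Phi_n}$. Those with $k>n$ contribute at most
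$$\sum_{k>n}2\varphi_kN_{I_k}\le2n\varphi_n\le2\sqrt{n\Phi_n}.$$

*Lower bound.* Let $n\ge4$ and $K=\lfloor n/4\rfloor$. For $k\le K$ put
$$y_k=\tfrac32\,2^{-k},\qquad n_k=\Bigl\lceil \frac{n\varphi_k^2}{2\Phi_K}\Bigr\rceil .$$
We build a martingale in $K$ stages, with $0$ and $1$ absorbing. Stage $k$ consists of one entry step and then $n_k$ walking steps. This uses at most $n/2+2K\le n$ steps, after which the price stays fixed.

The entry step of stage 1 splits $p_0$ between $y_1=3/4$ and a suitable endpoint. It reaches $y_1$ with a probability $q>0$ that depends only on $p_0$. The entry step of stage $k>1$ splits the current price between $y_k$ and $1$.

From $y_k$, the price takes fair steps of size $2^{-k}/(8\sqrt{n_k})$. Once its distance from $y_k$ is at least $2^{-k}/4$, it is frozen for the rest of the stage. It therefore stays in $(2^{-k},2^{1-k})$. This interval lies above $y_{k+1}$, so the next entry step is possible.

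A martingale started at $3/4$ is absorbed at $1$ with probability at most $3/4$. So each walk takes place with probability at least $q/4$. By Kolmogorov's inequality, a walk is frozen with probability at most $(1/8)^2/(1/4)^2=1/4$. During the walk of stage $k$ we have $w\ge 2^{k-2}\varphi_k$, so each step taken contributes at least $\varphi_k/(32\sqrt{n_k})$. Therefore
$$R_n(w)\ge\frac q4\cdot\frac34\cdot\frac1{32}\sum_{k\le K}\varphi_k\sqrt{n_k}\ \ge\ \frac{3q}{512}\sqrt{\frac{n\Phi_K}{2}} .$$
Finally, $\varphi_k$ decreases in $k$, so $\Phi_K\ge(K/n)\Phi_n\ge\Phi_n/7$. $\square$

**Corollary 1.** *For two outcomes:*

1. *Every benchmark has $\mathrm{Sub}_n(G)=\Omega(\sqrt n)$ and $\mathrm{Sub}_n(G)=o(n)$.*
2. *A benchmark has $\mathrm{Sub}_n(G)=\Theta(\sqrt n)$ if and only if $\sum_k\varphi_k^2<\infty$. The quadratic and logarithmic rules satisfy this condition.*
3. *For each $\beta\in(1/2,1)$, some benchmark has $\mathrm{Sub}_n(G)=\Theta(n^\beta)$.*

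*Proof.* The first two parts follow from Theorem 2, since $\varphi_1>0$ and $\varphi_k\to0$. For the third, let $f(t)=(\log_2(2/t))^{\beta-1}$ and
$$G(x)=-x\int_x^1\frac{f(t)}{t^2}\,dt,\qquad G(0)=0 .$$
This function is continuous at $0$ because $f(0+)=0$. It is strictly convex because $G''(x)=f'(x)/x>0$. Moreover $\varphi(x)=xG'(x)-G(x)=f(x)$. Hence $\Phi_n=\sum_{k\le n}(k+1)^{2\beta-2}=\Theta(n^{2\beta-1})$. $\square$

**Remark 2.** With $m$ outcomes and a known non-uniform utility $u$, an aligned cost function depends only on $u\cdot x$ [12, Theorem 2]. Scale $u$ to have minimum $0$ and maximum $1$. Then Theorem 2 also holds for the market with cost function $G(u\cdot x)$. For the upper bound, run our mechanism on the martingale $u\cdot p_j$. For the lower bound, fix a best and a worst outcome, and let the first agent learn whether the outcome is one of these two. With positive probability, this leaves the two-outcome problem with $n-1$ agents.

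### 1.4.3 The Leading Constant

We use the following result of Taliaferro [14]. Let $g$ be positive and continuous on $(0,1)$, with $\int_0^1x(1-x)g(x)\,dx<\infty$. Then there is a unique $V\in C[0,1]\cap C^2(0,1)$, positive on $(0,1)$, with $VV''=-g$ and $V(0)=V(1)=0$.

Suppose $\sum_k\varphi_k^2<\infty$. Then $\sum_Ia_I^2<\infty$ by (2). Since $\int_Ix(1-x)s(x)^2dx\le a_I^2$, the result applies to $g=w^2$.

**Theorem 3.** *For two outcomes and a benchmark with $\sum_k\varphi_k^2<\infty$,*
$$\mathrm{Sub}_n(G)=\bigl(V(p_0)+o(1)\bigr)\sqrt n ,$$
*where $V$ is the positive solution of $VV''=-s^2/4$ with $V(0)=V(1)=0$.*

*Proof.* By Lemma 1 we may again work with $R_n(w)$. Fix $l$, and let $C$ be the union of the $I_k$ and $J_k$ with $k\le l$. Its closure is a compact subset of $(0,1)$.

*Upper bound.* Fix $\theta>1$ and put
$$Q(x,p)=V(p)+V'(p)(x-p)-V(x).$$
Since $V''$ is continuous and negative, there is $\delta>0$, smaller than the distance from $C$ to $\{0,1\}$, such that
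$$\theta\,Q(x,p)\ge\tfrac12|V''(p)|(x-p)^2\qquad\text{for }p\in C,\ |x-p|\le\delta .$$
The function $Q(\cdot,p)$ is convex and vanishes at $p$. So for $|x-p|>\delta$ we have $\theta\,Q(x,p)\ge b|x-p|$, where $b=\frac\delta2\inf_C|V''|>0$.

Hence there is $k_0$ such that, for all $k\ge k_0$, $p\in C$ and $x\in[0,1]$,
$$w(p)|x-p|-\theta\sqrt k\,Q(x,p)\le\frac{w(p)^2}{2\sqrt k\,|V''(p)|}=\frac{V(p)}{2\sqrt k}\le\theta\bigl(\sqrt{k+1}-\sqrt k\bigr)V(p).$$
For $|x-p|\le\delta$, the first inequality comes from maximizing a quadratic. For $|x-p|>\delta$, its left side is non-positive once $b\sqrt k\ge\sup_Cw$.

It follows that, for every $p\in[0,1]$ and every signal $X$ at $p$,
$$\mathbf 1_C(p)\,w(p)\,\mathbb E|X-p|+\theta\sqrt k\;\mathbb EV(X)\le\theta\sqrt{k+1}\;V(p).$$
For $p\notin C$, this uses only the concavity of $V$. Apply it to step $j$ with $k=k_0+n-j$, and sum over $j$. We obtain $R_n(w\mathbf 1_C)\le\theta\sqrt{n+k_0}\,V(p_0)$. Lemma 2 bounds the contribution of the remaining intervals, so
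$$\limsup_{n}\frac{R_n(w)}{\sqrt n}\le\theta V(p_0)+\Bigl(\sum_{I\not\subseteq C}a_I^2\Bigr)^{1/2}.$$
Now let $\theta\to1$ and $l\to\infty$.

*Lower bound.* Let $\sigma=V/w$. Choose $k_1\ge2$ so that $\sup_C\sigma/\sqrt{k_1}$ is less than half the distance from $C$ to $\{0,1\}$. When the price is $p\in C$ and $k>k_1$ steps remain, move to $X=p\pm\sigma(p)/\sqrt k$ with equal probabilities. Otherwise stop, and call the stopping time $\tau$.

Such a step contributes $V(p)/\sqrt k$. Because $V''\sigma^2=-V$, Taylor's theorem gives
$$\mathbb EV(X)=V(p)\Bigl(1-\frac1{2k}\Bigr)+o(1/k),$$
uniformly for $p\in C$. Thus, again uniformly,
$$\frac{V(p)}{\sqrt k}+\sqrt{k-1}\;\mathbb EV(X)=\sqrt k\,V(p)+o(k^{-1/2}).$$
Summing up to time $\tau$,
$$R_n(w)\ge\sqrt n\,V(p_0)-\mathbb E\bigl[\sqrt{n-\tau}\,V(p_\tau)\bigr]-o(\sqrt n).$$
At time $\tau$, either $p_\tau\notin C$ or $n-\tau\le k_1$. Therefore
$$\liminf_n \frac{R_n(w)}{\sqrt n}\ge V(p_0)-\sup_{[0,1]\setminus C}V .$$
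The supremum tends to $0$ as $l\to\infty$. $\square$

For $G(x)=x\ln x$ we have $s\equiv1$, and $V(p)$ is half the standard normal density at its $p$-quantile. In this case the limit of $R_n(w)/\sqrt n$ is the one found by Mertens and Zamir [7].

### 1.4.4 Where the Linear Bound Remains

The next proposition shows that both of our departures from [12] are needed, and that matching cannot be demanded at all priors.

**Proposition 1.** *Consider feasible, aligned sequential mechanisms for two outcomes, and let $G$ be a benchmark.*

1. *Every mechanism admissible for $G$ pays $\Omega(n)$ for some reports and some outcome.*
2. *A mechanism that guarantees incentive $c$ in the sense of [12, Definition 10] has expected subsidy at least $p_0cn$.*
3. *A mechanism whose rules match $G$ at every prior has expected subsidy $\Omega(n)$.*

*Proof.* For the first part, take reports $p_0<r_1<\dots<r_n\le(1+p_0)/2$. Let $H$ be agent $j$'s cost function. By Theorem 1 and (1), every subgradient $H^*$ of $H$ at $r_j$ is at least $s(r_{j-1})\ge\varphi(p_0)$. On success she receives $H(r_j)+H^*\cdot(1-r_j)\ge\varphi(p_0)(1-p_0)/2$.

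For the second part, [12, Lemma 3] states that a feasible aligned rule providing incentive $c$ has $H(1)\ge c$. Let every agent observe the outcome.

For the third part, let no agent learn anything. Theorem 1, applied at the prior $p_0/2$, shows that each agent expects at least $H_{p_0/2}(p_0)>0$. $\square$

## 1.5 Extensions: Uncertain Utilities and Restricted Actions

We now allow $m$ outcomes and use the extended model of [12]. The principal's utility vector lies in a set $T$. A vector $b$ is a *bad direction at $x$* if an agent can change the distribution from $x$ to $x+b$, and $v\cdot b<0$ for all $v\in T$. A cost function is aligned if $H(x+b)\le H(x)$ for all such $x$ and $b$. Definitions 4 and 5 apply with this notion of alignment. Norms are Euclidean.

**Definition 6** ([12]). *The bad directions lie in a* strict cone with parameter $\epsilon\in(0,1]$ *if some unit vector $y$ satisfies $y\cdot b\ge\epsilon\|b\|$ for every bad direction $b$ at every point.*

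Under this hypothesis, [12, Theorem 5] aligns an $M$-Lipschitz cost function by giving each agent a bonus vector of norm $M/\epsilon$. We use the same bonus, but charge each agent its value at the current price and let her decline.

**Theorem 4.** *If the bad directions lie in a strict cone with parameter $\epsilon$, and $G$ is convex and $M$-Lipschitz on $\mathbb P$, then*
$$\mathrm{Sub}_n(G)\le 2M\sqrt n/\epsilon .$$
*This is tight up to an absolute constant: for each $\epsilon\le1/2$ there is such an instance with $m=3$, $M=2$, and $\mathrm{Sub}_n(G)\ge 3\sqrt n/(800\epsilon)$ for all $n$.*

*Proof.* Let $F(x)=G(x)-(M/\epsilon)\,y\cdot x$. This function is convex and $(2M/\epsilon)$-Lipschitz. It is aligned, because $F(x+b)-F(x)\le M\|b\|-M\|b\|=0$ for bad $b$.

At price $p$, offer $H=(F-F(p))_+$. This rule is feasible and aligned, and
$$\mathrm{val}_H(X)\ge\mathbb EF(X)-F(p)=\mathrm{val}_G(X).$$
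The expected total payment is at most $(2M/\epsilon)\sum_j\mathbb E\|\Delta_j\|$. Since $\sum_j\mathbb E\|\Delta_j\|^2=\mathbb E\|p_n\|^2-\|p_0\|^2\le1$, Cauchy–Schwarz gives the upper bound.

For the lower bound, take $m=3$, $G(x)=\|x\|^2$, the uniform prior, and unrestricted actions. Let $u,e$ be an orthonormal basis of the plane of vectors with coordinate sum zero. Let $T$ be the closed disc of radius $\epsilon$ about $u$ in that plane. A move $b$ is bad exactly when $u\cdot b+\epsilon\|b\|<0$, so Definition 6 holds with $y=-u$.

Put $\rho=1/5$. The simplex has inradius $1/\sqrt6>2\rho$. Suppose $\|p-p_0\|\le\rho$, and let $H$ be a feasible aligned rule that matches $G$ at $p$. The vectors
$$z_\pm=\rho\bigl(-\epsilon u\pm\sqrt{1-\epsilon^2}\,e\bigr)$$
are limits of bad directions, so $H(p+z_\pm)\le H(p)$.

For $0<t\le\rho$, give the points $p+z_+$, $p+z_-$ and $p+tu$ probabilities proportional to $1$, $1$ and $2\rho\epsilon/t$. This defines a signal $X$ at $p$. Since $\mathrm{val}_G(X)=\mathbb E\|X-p\|^2$, matching gives
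$$\frac{2\rho\epsilon}{t}\bigl(H(p+tu)-H(p)\bigr)\ge2\rho^2,\qquad\text{so}\qquad H(p+tu)\ge\rho t/\epsilon .$$

Now let the price take fair steps $\pm tu$ with $t=1/(20\sqrt n)$, and freeze it once its distance from $p_0$ is at least $1/10$. By Kolmogorov's inequality, each agent finds it unfrozen with probability at least $3/4$. She then expects at least $\rho t/(2\epsilon)$. Summing over agents gives the claim. $\square$

With two outcomes, the logarithmic rule has the same order of subsidy as the quadratic rule. With three outcomes this fails, and the Lipschitz hypothesis of Theorem 4 cannot simply be dropped.

**Theorem 5.** *Let $m=3$ and $G(x)=\sum_ix_i\ln x_i$, and let actions be unrestricted. Suppose $T$ is non-empty and compact, and $v_2>v_1$ for all $v\in T$. Then for $n\ge2$, no mechanism admissible for $G$ has finite expected subsidy.*

*Proof.* Put $b=O_1-O_2$ and $e=O_3-O_2$. By compactness, there is $\kappa\ge1$ such that $v\cdot(\kappa b\pm e)<0$ for all $v\in T$. Let $t=1/(4(\kappa+1))$ and $0<\delta<t$. Consider the price $p=(\frac12-\delta,\frac12,\delta)$ and the points
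$$x^1=p+t(\kappa b+e),\qquad x^2=p+\tfrac\delta2(\kappa b-e),\qquad x^3=p-\tfrac14b .$$
All three lie in $\mathbb P$. With probabilities proportional to $1/t$, $2/\delta$ and $8\kappa$, they form a signal $X$ at $p$.

Let $H$ be a feasible aligned rule that matches $G$ at $p$. Alignment gives $H(x^1)\le H(p)$ and $H(x^2)\le H(p)$. Also $\mathrm{val}_G(X)=\mathbb E\,\mathrm{KL}(X\|p)$. The point $x^1$ has entropy at most $\ln3$ and third coordinate at least $t$, so $\mathrm{KL}(x^1\|p)\ge t\ln(1/\delta)-\ln3$. Matching and feasibility now give
$$8\kappa\,H(x^3)\ge\frac1t\,\mathrm{KL}(x^1\|p)\ge\ln\frac1\delta-\frac{\ln3}{t}.$$

Let $\pi>0$ be the smallest coordinate of $p_0$. Let the first agent move the price to $p$ with probability $\pi$, and to $(p_0-\pi p)/(1-\pi)$ otherwise. From $p$, let the second agent move it to $p\pm b/4$ with equal probabilities. If $H$ is her rule, the expected total payment is at least $\frac\pi2H(x^3)$. This tends to infinity as $\delta\to0$. $\square$

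The theorem is not vacuous. Suppose $T$ is a disc as in the proof of Theorem 4, and consider the aligned rule
$$H(x)=\lambda\bigl(u\cdot(x-p)+\epsilon\|x-p\|\bigr)_+ .$$
It gives each signal at $p$ a value of at least $\lambda\epsilon\,\mathbb E\|X-p\|$. On the face of $\mathbb P$ containing the signals at $p$, we have $\mathrm{KL}(x\|p)\le\sum_{i:p_i>0}(x_i-p_i)^2/p_i$. So $H$ matches $G$ at $p$ once $\lambda=\lambda(p)$ is large enough, and admissible mechanisms exist.

## 1.6 Discussion

For the usual two-outcome markets, a principal can remove every incentive for sabotage, without lowering the value of any signal, at expected cost $\Theta(\sqrt n)$. Three points matter in applying this.

- **Uninformed agents earn nothing.** The optimal rule has $H_p(p)=0$, which addresses the concern in [12] that agents may join only to collect the subsidy. Each agent must still be limited to one report, because lowering the price is free.
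- **The growing cost comes from not knowing the signals.** A principal who knew the distribution of each signal could scale $H_p$ down until that signal had exactly its market value. She would then spend at most $L$ in expectation.
- **The guarantee compares having a signal with having none.** The mechanism gives little reward for refining news already known to be bad. By Proposition 1, restoring the market's incentives at every belief brings back linear cost. The realized payment can also be linear when the project succeeds.

## Appendix A

Throughout the appendix there are two outcomes and $G$ is a benchmark.

### A.1 Conditionally Independent Signals

**Proposition 2.** *Let $d=\min(p_0,1-p_0)$ and $\gamma=d/(8\sqrt n)$. Suppose each agent observes a bit that equals the outcome with probability $\frac12+\gamma$, independently given the outcome. Then every mechanism admissible for $G$ pays at least $\frac3{32}d^2\varphi(d/2)\sqrt n$ in expectation.*

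*Proof.* At price $p$, the next bit indicates success with probability $\frac12+(2p-1)\gamma$. So the conditional expectations of $(\Delta_j)_+$ and $(\Delta_j)_-$ both equal
$$p\bigl(\tfrac12+\gamma\bigr)-p\bigl(\tfrac12+(2p-1)\gamma\bigr)=2\gamma p(1-p)\le\gamma/2 .$$
Each value of the bit has probability at least $1/4$, so $|\Delta_j|\le2\gamma$. Hence $\mathrm{Var}(p_{j-1})\le4n\gamma^2=d^2/16$.

By Chebyshev's inequality, $|p_{j-1}-p_0|<d/2$ with probability at least $3/4$. At such a price $p$, Theorem 1 and (1) show that agent $j$ expects at least $2\gamma\varphi(p)(1-p)\ge\gamma d\,\varphi(d/2)$. Summing over $j$ gives the claim. $\square$

### A.2 Menus of Scoring Rules

The principal might try to separate agents with different kinds of signals by letting each choose a rule before observing her signal. Given a menu $\mathcal H$, an agent with signal $X$ then expects $W(X)=\sup_{H\in\mathcal H}\mathbb EH(X)$. We write $W(p)$ for this quantity when $X\equiv p$.

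**Proposition 3.** *Let $0<p<1$, and let $\mathcal H$ be a non-empty menu of feasible aligned rules with $W(p)<\infty$. Suppose $W(X)-W(p)\ge\mathrm{val}_G(X)$ for every signal $X$ at $p$. Then every such signal satisfies*
$$W(X)\ge s(p)\,\mathbb E(X-p)_+ .$$

*Proof.* Fix $X$, and take $y\in(p,1]$ such that $X$ has no value in $(p,y)$. Let $Y$ be the signal at $p$ with values $0$ and $y$. Choose $H\in\mathcal H$ with
$$\mathbb EH(Y)\ge W(p)+\mathrm{val}_G(Y)-(y-p)^2 .$$
Since $W(p)\ge H(p)\ge H(0)$, the calculation in Theorem 1 gives
$$\frac py\bigl(H(y)-H(p)\bigr)\ge\frac pyH_p(y)-(y-p)^2 .$$
By (1), the slope of $H$ between $p$ and $y$ is at least $s(p)-(y-p)/p$. Convexity and $H\ge0$ then give
$$W(X)\ge\Bigl(s(p)-\frac{y-p}{p}\Bigr)\mathbb E(X-p)_+ .$$
Let $y\downarrow p$. $\square$

A sequential mechanism that offers such menus therefore still has expected subsidy at least $R_n(w)$. So menus improve neither the order in Theorem 2 nor the constant in Theorem 3.
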